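\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\linint}{\operatorname{LININT}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the sharp bound for online learning of smooth functions on $\mathbb{R}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mathcal{G}_q$ consist of the absolutely continuous functions $f:\R\to\R$ with $\int_\R|f'|^q\le 1$. Geneson, Singh, and Wang studied online learning of $\mathcal{G}_q$ when each query must lie within distance $1$ of an earlier query, and when only such queries are penalized. They showed that in both scenarios the optimal worst-case $p$-loss is $1$ for $p\ge q\ge 2$ and infinite for $p<q$. We give a short, self-contained proof of this theorem. It uses a potential that counts only the short gaps between queries, and it replaces their derivative computations and the accompanying subcases by one quadratic identity and convexity.

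We also show that the nearest neighbor rule has finite loss whenever $p\ge q>1$. Hence for every $q>1$ the optimal loss is finite exactly when $p\ge q$.
\end{abstract}

\noindent{\bf Keywords}: online learning; smooth functions; unbounded domains; potential functions

\section{Introduction}

Online learning of smooth functions \cite{KL,Long,GZ,Xie} is a real-valued counterpart of the mistake-bound model \cite{Angluin,Littlestone}. A target $f$ is chosen from a known family. In round $t=0,1,\dots,m$, a deterministic learner is shown an input $x_t$, makes a prediction $\hat y_t$, and is told $f(x_t)$. We write $e_t=f(x_t)-\hat y_t$ for the error. The \emph{$p$-loss} is $\sum_{t=1}^m|e_t|^p$, so round $0$ is free.

The classical family is $\mathcal{F}_q$, the set of absolutely continuous $f:[0,1]\to\R$ with $\int_0^1|f'|^q\le1$. Let $\opt_{p,[0,1]}(\mathcal{F}_q)$ be the infimum over learners of the worst-case $p$-loss on this family. Kimber and Long \cite{KL} used linear interpolation to prove that this value is $1$ when $p,q\ge2$. Geneson and Zhou \cite{GZ} found its order of growth for $p=2$ as $q\to1$, and Xie \cite{Xie} proved that it is finite for all $p,q>1$.

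\medskip
\noindent\textbf{Learning on the real line.}
Geneson, Singh, and Wang \cite{GSW} introduced the family $\mathcal{G}_q$ of functions $f:\R\to\R$ that are absolutely continuous on bounded intervals and satisfy $\int_\R|f'|^q\le1$. A distant query can force a large error on this family, so they made the game local. For $t\ge1$ put
\[
\delta_t=\min_{j<t}|x_t-x_j|,
\]
and call round $t$ \emph{penalized} if $\delta_t\le1$. In \emph{Scenario~1}, the adversary may use only input sequences in which every round $t\ge 1$ is penalized. In \emph{Scenario~2}, all sequences are allowed, and the loss is the sum of $|e_t|^p$ over the penalized rounds. The optimal worst-case losses are denoted by $\opt'_{p,\R}(\mathcal{G}_q)$ and $\opt^*_{p,\R}(\mathcal{G}_q)$, respectively. The two losses agree on every sequence allowed in Scenario~1, so
\begin{equation}\label{eq:compare}
\opt'_{p,\R}(\mathcal{G}_q)\le\opt^*_{p,\R}(\mathcal{G}_q).
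\end{equation}
Their main result on these scenarios is the following (Theorem~4.6, Corollary~4.7, and Theorem~4.8 of \cite{GSW}).

\begin{thm}[Geneson, Singh, and Wang]\label{thm:main}
If $p\ge q\ge2$, then $\opt'_{p,\R}(\mathcal{G}_q)=\opt^*_{p,\R}(\mathcal{G}_q)=1$. If $q\ge 1$ and $0<p<q$, then both values are infinite.
\end{thm}

The difficulty lies in the upper bound. The proof in \cite{GSW} first shows that each penalized error is at most $1$. It then establishes an inequality for the effect of one query by differentiating in three variables in turn, with two applications of weighted AM--GM, Bernoulli's inequality, and a division into three subcases.

\medskip
\noindent\textbf{Results.}
In Section~\ref{sec:main} we prove Theorem~\ref{thm:main} from the definitions, using the same learner as \cite{GSW}. The inequality for one query reduces to an identity for the exponent $2$ (Lemma~\ref{lem:split}), and the bound on individual errors becomes a consequence of the argument. The method of charging errors to the growth of an action is due to Kimber and Long \cite{KL}. The step from exponent $2$ to exponent $q$ is the familiar one behind Clarkson's inequality \cite{Clarkson}, whose weighted form is recorded by Darvas and Lu \cite[Theorem~2.3]{DL}. Our contribution is to apply this step to a potential restricted to short gaps.

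The remaining sections are independent of that proof. Section~\ref{sec:nn} gives a finite bound for all $p\ge q>1$, which covers the range $1<q<2$ left open in \cite{GSW} and yields a brief proof of Xie's finiteness theorem. Section~\ref{sec:multi} shortens the proof of the multivariable lower bound of \cite{GSW}. Section~\ref{sec:conc} lists some open questions.

\section{The sharp bound for Scenarios 1 and 2}\label{sec:main}

In this section, we prove Theorem~\ref{thm:main}. We begin with the learner $\linint'$ of \cite{GSW}. On a repeated input it returns the known value. On a new input $x_t$, let $u<x_t<v$ be the closest earlier inputs on either side, where $u=-\infty$ or $v=\infty$ if that side has none. With $a=x_t-u$ and $b=v-x_t$, it predicts
\[
\hat y_t=
\begin{cases}
\dfrac{b f(u)+a f(v)}{a+b} & \text{if } a,b\le1,\\[6pt]
f(u) & \text{if } a\le1<b,\\
f(v) & \text{if } b\le1<a,\\
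0 & \text{if } a,b>1.
\end{cases}
\]
The next lemma handles the first of these cases.

\begin{lem}\label{lem:split}
For $q\ge2$, $a,b\in(0,1]$, and $s,e\in\R$, we have
\[
a\Bigl|s+\frac ea\Bigr|^q+b\Bigl|s-\frac eb\Bigr|^q\ \ge\ (a+b)|s|^q+|e|^q.
\]
\end{lem}

\begin{proof}
When the squares are expanded the cross terms cancel, giving
\[
\frac{a}{a+b}\Bigl(s+\frac ea\Bigr)^2+\frac{b}{a+b}\Bigl(s-\frac eb\Bigr)^2=s^2+\frac{e^2}{ab}.
\]
The function $z\mapsto z^{q/2}$ is convex and superadditive on $[0,\infty)$, so
\[
\frac{a}{a+b}\Bigl|s+\frac ea\Bigr|^q+\frac{b}{a+b}\Bigl|s-\frac eb\Bigr|^q
\ \ge\ \Bigl(s^2+\frac{e^2}{ab}\Bigr)^{q/2}
\ \ge\ |s|^q+\frac{|e|^q}{(ab)^{q/2}}.
\]
Multiply by $a+b$ and use $(ab)^{q/2}\le ab\le a+b$.
\end{proof}

\begin{thm}\label{thm:upper}
If $p\ge q\ge2$, then the $p$-loss of $\linint'$ in Scenario~2 is at most $1$ for every $f\in\mathcal{G}_q$ and every input sequence.
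\end{thm}

\begin{proof}
Repeated inputs cause no error and do not affect later rounds, so assume that the inputs are distinct. For real $u<v$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
E(u,v):=(v-u)\left|\frac{f(v)-f(u)}{v-u}\right|^q\ \le\ \int_u^v|f'|^q.
\end{equation}
The points $x_0,\dots,x_t$ cut $\R$ into open intervals, which we call \emph{gaps}. Let $\Phi_t$ be the sum of $E(u,v)$ over the gaps $(u,v)$ of length at most $1$. Then $\Phi_0=0$, and $\Phi_t\le1$ by \eqref{eq:jensen}.

In round $t\ge1$, the input $x_t$ splits a gap $(u,v)$ into pieces of lengths $a$ and $b$. If $a,b>1$, then the round is not penalized and $\Phi_t=\Phi_{t-1}$. If $a\le1<b$, then $(u,v)$ was too long to be counted, so
\[
\Phi_t-\Phi_{t-1}=E(u,x_t)=\frac{|e_t|^q}{a^{q-1}}\ge|e_t|^q.
\]
The case $b\le1<a$ is symmetric. If $a,b\le1$, let $s$ be the slope of the chord of $f$ over $(u,v)$. The prediction lies on this chord, so the chords over the two pieces have slopes $s+e_t/a$ and $s-e_t/b$. Both pieces are counted in $\Phi_t$, and Lemma~\ref{lem:split} gives
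\[
\Phi_t-\Phi_{t-1}\ge E(u,x_t)+E(x_t,v)-E(u,v)\ge|e_t|^q.
\]
Thus the sum of $|e_t|^q$ over the penalized rounds is at most $\Phi_m\le1$. In particular each of its terms is at most $1$, so replacing $q$ by $p\ge q$ cannot increase it.
\end{proof}

A single adversary, taken from \cite[Theorem~4.8]{GSW}, supplies both lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $N\ge1$ and query $x_t=t$ for $0\le t\le N$. Set $f(0)=0$, and let $f(t)$ be whichever of $f(t-1)\pm N^{-1/q}$ is farther from $\hat y_t$. Make $f$ linear between these points and constant on each side of $[0,N]$. Then $\int_\R|f'|^q=1$, and $|e_t|\ge N^{-1/q}$ for $1\le t\le N$. Hence
\[
\opt'_{p,\R}(\mathcal{G}_q)\ge N^{1-p/q}.
\]
For $p<q$, let $N\to\infty$ and apply \eqref{eq:compare}. For $p\ge q\ge2$, take $N=1$ and apply \eqref{eq:compare} and Theorem~\ref{thm:upper}.
\end{proof}

We note why the long gaps are left out of $\Phi_t$. Suppose that $f(x)=x/3$ on $[0,3]$, with $f$ constant on each side, and that the inputs are $0,3,1$. The last round is penalized and has error $1/3$, yet the piecewise linear interpolant of the data does not change. So the $q$-action of the whole interpolant need not pay for the error in each round of Scenario~2. The restriction to short gaps is what justifies the corresponding one-sided step in the proof in \cite{GSW}.

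\section{Finite loss for all $p\ge q>1$}\label{sec:nn}

In this section, we drop the assumption $q\ge2$ at the cost of a larger constant. The \emph{nearest neighbor rule} predicts the value of $f$ at a closest earlier input, with ties broken arbitrarily. Our analysis can be seen as a pointwise version of the estimate of Kimber and Long \cite{KL} for sums of powers of the distances $\delta_t$.

\begin{thm}\label{thm:nn}
If $p\ge q>1$, then $\displaystyle\opt^*_{p,\R}(\mathcal{G}_q)\le\frac1{1-2^{1-q}}$.
\end{thm}

\begin{proof}
Use the nearest neighbor rule, and again assume that the inputs are distinct. All indices below refer to penalized rounds. Let $I_t$ be the open interval between $x_t$ and the earlier input used for the prediction. It has length $\delta_t\le1$, so \eqref{eq:jensen} gives
\[
|e_t|^q\le\delta_t^{q-1}\int_{I_t}|f'|^q\le1.
\]
Suppose that $j<t$ and that $I_t$ meets $I_j$. Since $I_t$ contains no earlier input, it contains neither endpoint of $I_j$, and so $I_t\subseteq I_j$. Then $x_t$ is within $\delta_j/2$ of an endpoint of $I_j$, which means that $\delta_t\le\delta_j/2$. The intervals that contain a given point $z$ therefore have lengths at most $1,\frac12,\frac14,\dots$, in order. It follows that
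\[
\sum_t|e_t|^p\le\sum_t|e_t|^q\le\int_\R|f'(z)|^q\sum_{t:\,z\in I_t}\delta_t^{q-1}\,dz\le\sum_{k\ge0}2^{-k(q-1)}=\frac1{1-2^{1-q}}.\qedhere
\]
\end{proof}

Together with \eqref{eq:compare} and Theorem~\ref{thm:main}, this determines when the loss is finite.

\begin{cor}
For $q>1$ and $p>0$, each of $\opt'_{p,\R}(\mathcal{G}_q)$ and $\opt^*_{p,\R}(\mathcal{G}_q)$ is finite if and only if $p\ge q$.
\end{cor}

We also recover, with an explicit constant, Xie's bound \cite{Xie} that $\opt_{1+\delta,[0,1]}(\mathcal{F}_{1+\varepsilon})=O(1/\min(\delta,\varepsilon))$ for $\delta,\varepsilon\in(0,1)$.

\begin{cor}
For $p,q>1$ and $r=\min(p,q)$, we have
\[
\opt_{p,[0,1]}(\mathcal{F}_q)\le\frac1{1-2^{1-r}}\le1+\frac1{(r-1)\ln2}.
\]
\end{cor}

\begin{proof}
By Jensen's inequality $\mathcal{F}_q\subseteq\mathcal{F}_r$, and extending a member of $\mathcal{F}_r$ by constants gives a member of $\mathcal{G}_r$. With inputs in $[0,1]$, every round $t\ge1$ is penalized. So Theorem~\ref{thm:nn}, with $r$ in place of $q$, gives the first inequality. The second follows from $2^{r-1}-1\ge(r-1)\ln2$.
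\end{proof}

\section{Functions of several variables}\label{sec:multi}

In this section, we turn to the family $\mathcal{G}_{q,d}$ from \cite{GSW}. It consists of the functions on $\R^d$ whose restriction to every line parallel to a coordinate axis lies in $\mathcal{G}_q$. Distances are now Euclidean. We include \emph{Scenario~3} of \cite{GSW}, in which the loss is $\sum_{t\ge1}g(\delta_t)|e_t|^p$ for a given weight $g\ge0$. The following is Theorem~8.3 and Proposition~8.4 of that paper. We keep its idea of disjoint bumps along a slanted line, and use radial bumps so that all $d$ and $q$ are treated at once.

\begin{prop}[Geneson, Singh, and Wang]
Let $d\ge2$, $q>1$, and $p>0$. The optimal $p$-loss for $\mathcal{G}_{q,d}$ is infinite in Scenarios~1 and~2, and also in Scenario~3 if $g(1)>0$.
\end{prop}

\begin{proof}
Query $x_t=(t/\sqrt2,\,t/\sqrt2,0,\dots,0)$ for $0\le t\le N$, so that $\delta_t=1$ for $t\ge1$. For signs $\sigma_t\in\{-1,1\}$, define
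\[
f(x)=\sum_{t=1}^N\sigma_t\max\Bigl(0,\ \tfrac14-\|x-x_t\|\Bigr).
\]
An axis-parallel line fixes at least one of the first two coordinates, and distinct centers differ by more than $1/2$ in both. Such a line therefore meets the support of at most one bump. Along it, $f$ is $1$-Lipschitz and vanishes outside an interval of length $1/2$, so $f\in\mathcal{G}_{q,d}$. Since $f(x_t)=\sigma_t/4$, the adversary can choose $\sigma_t$ in round $t$ to make $|e_t|\ge1/4$. The loss is at least $N4^{-p}$, or $g(1)N4^{-p}$ in Scenario~3, and $N$ is arbitrary.
\end{proof}

\section{Conclusion}\label{sec:conc}

We showed that the sharp bound for $p\ge q\ge2$ follows from a quadratic identity once the potential is restricted to short gaps, and that the loss stays finite for all $p\ge q>1$. The constant $1$ cannot persist throughout this larger range. Geneson and Zhou \cite[Theorem~2.2]{GZ} proved for $p>1$ and $1<q<2$ that
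\[
\opt_{p,[0,1]}(\mathcal{F}_q)\ge\frac{q}{(p2^p e\ln2)(q-1)},
\]
where $e$ is the base of the natural logarithm. This lower bound carries over to Scenario~1 by extending functions by constants. With Theorem~\ref{thm:nn}, it shows that for fixed $p>1$ both optimal losses on $\R$ are $\Theta(1/(q-1))$ as $q\to1$.

It would be interesting to find the exact values for $1<q<2$ and $p\ge q$. In particular, do Scenarios~1 and~2 have the same value throughout that range, and can either value exceed $\opt_{p,[0,1]}(\mathcal{F}_q)$ there?

\end{document}
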